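\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tN}{\tilde N(de,dt)}
\newcommand{\Ws}{W^{\mathrm s}}

\title{\bf Global Maximum Principle for Risk-Sensitive Control of FBSDEs with Jumps and State- and Control-Dependent Observation Noise, under an Observability Condition}
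\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We prove a global maximum principle for risk-sensitive progressive control of partially observed coupled forward-backward systems with Poisson jumps. The noise coefficient of the observation may depend on the control and on unobserved state variables, and it may vanish. In the maximum principle of Lin and Shi it is an invertible function of time alone. We require the variables in this coefficient to belong to a subsystem that is autonomous under a reference measure, determines its own driving noise, and satisfies an algebraic observability condition. The rest of the state stays hidden. We also assume smooth coefficients, bounded costs and likelihood coefficients, finite jump intensity, control of directly observed jumps only, and weak coupling or a short horizon. Two further bounds are needed if the likelihood depends on the martingale integrands. In this setting the observation filtration depends on the control. We show that short probing actions recover the noise of the subsystem at arbitrarily small cost. As a result, the maximum condition holds conditionally on that noise, which can be strictly stronger than conditioning on the observation. The observability condition cannot be dropped.

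\section{Introduction}

When the control domain is not convex and the diffusion is controlled, the stochastic maximum principle involves the second-order adjoint process of Peng \cite{Peng}. Hu \cite{Hu} extended this principle to recursive utilities, and Hu, Ji and Xue \cite{HJX} to fully coupled {\it forward-backward stochastic differential equations} (FBSDEs). Quadratic generators, which arise from risk-sensitive costs, were treated by Hu, Ji and Xu \cite{HJXu} and, with unbounded terminal data, by Hu, Li and Wen \cite{HLW}.

For systems with jumps, Song, Tang and Wu \cite{STW} used progressive controls and a spike variation that leaves the control unchanged at jump times. Wang, Si and Shi \cite{WSS} applied this method to fully coupled {\it FBSDEs with Poisson jumps} (FBSDEPs). Ma, Meng and Tang \cite{MMT} recently showed that a nonlocal term appears if the spike does act on the jumps.

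Partial observation is usually handled by a reference measure under which the observation is pure noise. See Bensoussan \cite{Ben}, Tang \cite{Tang}, Wang, Wu and Xiong \cite{WWX}, Zheng and Shi \cite{ZS}, and, for counting observations, Xiong and Yang \cite{XY1,XY2}. The work closest to ours is Lin and Shi \cite[Theorem 3.1]{LS}. It gives a global maximum principle for a scalar coupled FBSDEP with risk-sensitive cost, observed through
\begin{equation}\label{LSobs}
dY_t=b_2\,dt+\sigma_3(t)\,d\tilde W^2_t+\text{jumps},
\end{equation}
where $\sigma_3$ is deterministic and invertible. The maximum condition is conditioned on $\cF^Y_t$.

The restriction on $\sigma_3$ is what makes $\cF^Y_t$ independent of the control. It excludes a price with unobserved stochastic volatility, a sensor whose accuracy depends on the state, and a noise-free output. In these cases a spike changes the observation filtration, so the perturbed control need not be admissible. Such observations have been studied in filtering. Bryson and Johansen \cite{BJ} differentiate noise-free outputs, and Joannides and LeGland \cite{JL} treat perfect observations. Crisan, Kouritzin and Xiong \cite{CKX} show that the quadratic variation confines the filter to a level set. For observations at discrete times with controlled noise, see Bayer et al.\ \cite{BBST}. We know of no global maximum principle for a diffusion-type observation whose noise coefficient depends on unobserved states.

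We prove one here. We split the forward state into a {\it sensor state} $\xi$ and a hidden state $x$. Under the reference measure, $\xi$ solves a controlled equation of its own. The controller sees only a function $Y_t=\Psi(t,\xi_t)$ and some of the jumps. The contributions are the following.

(1) Suppose that $\xi$ determines its driving noise, and that the functions generated from $\Psi$ by quadratic covariations and noise-free derivatives separate the values of $\xi$ (Assumption \ref{A2}). Then strategies using finitely many samples of $Y$ are dense among all controls predictable for the filtration $\mathbb G$ of that noise (Theorem \ref{density}). The condition is a stochastic counterpart of the observability condition of Hermann and Krener \cite{HK}.

(2) Under this condition, every optimal control satisfies the global maximum condition given $\cG_t$ (Theorem \ref{main}). For the observation \eqref{LSobs} the condition is automatic, and the inequality takes the form found in \cite{LS}. In general $\cG_t$ also contains what the controller would learn from actions that the optimal control never uses.

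(3) We give a control that satisfies the inequality given $\cF^Y_t$ and is ruled out by the new one. A variant of the example shows that the theorem fails without the separation condition.

Our standing hypotheses are smooth coefficients, bounded costs and likelihood coefficients, finite jump intensity, and weak coupling or a short horizon. The control acts only on directly observed jumps. If the likelihood depends on the martingale integrands, we also need the bounds in Assumption \ref{A3}. Since the sensor makes the state multidimensional, we prove the spike expansion in full. That proof uses the decoupling process and the shift of $z$ from \cite{Hu,HJX}, and an exact Hamiltonian identity in the spirit of Mou and Yong \cite{MY}.

Section 2 formulates the problem. Section 3 proves the density theorem and the maximum principle. Section 4 gives applications and examples, and Section 5 concludes. The technical estimates are proved in the appendices.

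\section{Problem formulation and preliminaries}

Fix $T>0$ and $\theta\ne0$. Let $(\Omega,\cF,\PP)$ carry a multidimensional Brownian motion $W=(W^{\mathrm h},\Ws)$ and an independent Poisson random measure $N$ with intensity $\nu(de)dt$. The mark space $E$ is Polish and $\nu(E)<\infty$. Let $\tilde N$ be the compensated measure. We fix a Borel partition $E=E_1\cup E_2\cup E_3$ and write $N_i$ for the restriction of $N$ to $E_i$. Marks in $E_1$ are hidden, and marks in $E_2$ are shown to the controller. Marks in $E_3$ are not shown, but they move the sensor state. Any of these blocks may be absent.

Let $\mathbb F$ be the augmented filtration of $(W,N)$, and $\mathbb G$ that of $(\Ws,N_2,N_3)$. We sum over the repeated index $j$, which labels the components of $W$. Left limits are understood in all Poisson integrands, and $\|\cdot\|$ is the norm of $L^2(\nu)$.

The control domain $U$ is a nonempty Borel subset of a Euclidean space. Let $\cU$ be the set of pairs $(u,v)$ of $U$-valued $\mathbb G$-predictable processes $u_t$ and $v_t(e)$, $e\in E_2$, such that
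\[
\E\int_0^T\Big(|u_t|^p+\int_{E_2}|v_t(e)|^p\nu(de)\Big)dt<\infty\quad\text{for all }p\ge2.
\]
Such a pair describes a progressive control: its value is $v_t(e)$ at an atom $(t,e)$ of $N_2$, and $u_t$ at all other times (compare \cite{STW,CDHW}). We equip $\cU$ with the $L^2$ distance.

Under the reference measure $\PP$, the state equation is
\begin{equation}\label{state}
\left\{\begin{aligned}
dX_t&=b(t,\Theta_t,u_t,v_t)dt+\sigma^j(t,X_t,y_t,u_t)dW^j_t+\int_Ef(t,X_{t-},y_{t-},v_t(e),e)\tN,\\
-dy_t&=g(t,\Theta_t,u_t)dt-z^j_tdW^j_t-\int_E\tilde z_t(e)\tN,\qquad y_T=\phi(X_T).
\end{aligned}\right.
\end{equation}
Here $X_0$ is deterministic, $\Theta=(X,y,z,k)$, and $k=(k_1,k_2,k_3)$ with $k_i=\int_{E_i}\tilde z\,d\nu$. Both $X$ and $y$ are vectors, and $b$ depends on $v_t$ as an element of $L^2(E_2,\nu)$.

We write $X=(\xi,x)$ with $\xi\in\mathbb R^d$, and suppose that the first $d$ rows of \eqref{state} read
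\begin{equation}\label{sensor}
d\xi_t=\beta(t,\xi_t,u_t,v_t)dt+\gamma(t,\xi_t,u_t)d\Ws_t+\int_{E_2\cup E_3}c(t,\xi_{t-},v_t(e),e)N(de,dt).
\end{equation}
The controller observes $N_2$ and
\begin{equation}\label{obs}
Y_t=\Psi(t,\xi_t).
\end{equation}
The physical probability is $d\bar\PP=\Gamma\,d\PP$, where
\[
\ln\Gamma=\int_0^Th^jdW^j_t-\frac12\int_0^T|h|^2dt+\int_0^T\!\!\int_E\ln\lambda\,N(de,dt)-\int_0^T\!\!\int_E(\lambda-1)\nu(de)dt,
\]
with $h=h(t,\Theta_t,u_t)$ and $\lambda=\lambda(t,X_{t-},e)>0$. Under $\bar\PP$, the process $W-\int h\,dt$ is a Brownian motion and $N$ has compensator $\lambda\nu(de)dt$. The physical drift of $\xi$ is therefore $\beta+\gamma h^{\mathrm s}$, where $h^{\mathrm s}$ is the block of $h$ that corresponds to $\Ws$. It may depend on all hidden and backward variables. The cost to be minimized is
\begin{equation}\label{cost}
J(u,v)=\frac1\theta\ln\bar\E\exp\Big\{\theta\int_0^Tl(t,\Theta_t,u_t)dt+\theta\varphi(X_T,y_0)\Big\}.
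\end{equation}

\begin{assumption}\label{A1}
(1) The maps $b,\sigma,f,g,\phi,h,\ln\lambda,l,\varphi$ are Borel and continuous in the control variables. They are $C^2$ in the state variables, with first and second derivatives bounded by $L$. For $e\notin E_2$, $f$ does not depend on the control. The map $\Psi$ is continuous.

(2) The maps $h,\ln\lambda,l,\varphi$ are bounded. At the zero state, $|b|\le L(1+|u|+\|v\|)$, $|\sigma|+|g|\le L(1+|u|)$ and $|f|\le L(1+|v(e)|1_{E_2}(e))$.

(3) The first derivatives of $b,\sigma,f$ in $(y,z,k)$ are bounded by a constant $L_0\le L$ with $L_0\sqrt T\le\varepsilon_*$.
\end{assumption}

The constant $\varepsilon_*>0$ is fixed after Lemma \ref{Lp}. It depends only on $L$, $\nu(E)$, the dimensions and an upper bound for $T$. Thus (3) holds for short horizons, for weak coupling, and for decoupled systems on any horizon.

\subsection{Admissible controls and observability}

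An {\it action} is a pair consisting of a point of $U$ and a finitely valued Borel map $E_2\to U$. A {\it sampled strategy} consists of a grid $0=t_0<\dots<t_K=T$, a finite set of actions, and measurable rules. These rules choose the action on $(t_i,t_{i+1}]$ from $Y_{t_0},\dots,Y_{t_i}$ and $N_2|_{[0,t_i]}$. Solving \eqref{sensor} interval by interval turns such a strategy into an element of $\cU$. Let $\cU_{sam}$ be the set of these elements.

We allow any admissible class $\cU_{ad}$ with
\begin{equation}\label{class}
\cU_{sam}\subseteq\cU_{ad}\subseteq\cU.
\end{equation}
One such class consists of the controls in $\cU$ that are predictable for the filtration of their own observation $(Y,N_2)$. It corresponds to the class used in \cite{LS}.

For $w\in U$, let $\beta^w$ and $\gamma^w$ be the coefficients of \eqref{sensor} at $u=w$, $v\equiv w$. Put
\[
\mathcal L^w\psi=\psi_t+\psi_\xi\beta^w+\tfrac12\operatorname{tr}\big(\gamma^w(\gamma^w)^\top\psi_{\xi\xi}\big),\qquad
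[\psi,\psi']_w=(\psi_\xi\gamma^w)\cdot(\psi'_\xi\gamma^w).
\]

\begin{definition}
The {\it observation algebra} $\cO$ is the smallest set of continuous functions on $[0,T)\times\mathbb R^d$ that contains the components of $\Psi$ and contains each of the following functions whenever that function is continuous:
\begin{enumerate}
\item[(O1)] $F(t,\psi_1,\dots,\psi_i)$, where $F$ is continuous and $\psi_1,\dots,\psi_i\in\cO$;
\item[(O2)] $[\psi,\psi']_w$, where $w\in U$ and $\psi,\psi'\in\cO\cap C^{1,2}$;
\item[(O3)] a finite sum $\sum_i\psi_i'\mathcal L^w\psi_i$, where $w\in U$, $\psi_i'\in\cO$, $\psi_i\in\cO\cap C^{1,2}$ and $\sum_i\psi_i'(\psi_i)_\xi\gamma^w\equiv0$.
\end{enumerate}
\end{definition}

\begin{assumption}\label{A2}
(1) There is a dense subset $U'$ of $U$ such that the matrix $\gamma(t,\xi,w)$ is injective for all $t,\xi$ and all $w\in U'$. On $E_3$, the map $e\mapsto c(t,\xi,e)$ is injective and nowhere zero for all $t,\xi$.

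(2) For each $t<T$, the functions $\psi(t,\cdot)$, $\psi\in\cO$, separate the points of $\mathbb R^d$.
\end{assumption}

The matrix $\gamma$ may have more rows than columns. In particular, the noise coefficient of $Y$ may be degenerate or zero.

\begin{remark}\label{embed}
The observation \eqref{LSobs} is the case $\xi=Y$, $\Psi(t,\xi)=\xi$, $\gamma=\sigma_3(t)$, $E_3=\emptyset$, with the state-dependent part of the jump compensator counted in the drift $b_2$. Assumption \ref{A2} then holds trivially, and $\mathbb G$ is the filtration of $(Y,N_2)$.

In \cite{LS}, no hidden jump is allowed to fall in the spike interval. We require instead that $f$ be uncontrolled outside $E_2$. We also state explicitly that $\nu$ is finite and the costs are bounded. The argument of \cite{LS} relies on these properties when it enumerates the jump times and invokes bounded solutions of quadratic-exponential equations.
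\end{remark}

\begin{remark}
The rules (O2) and (O3) explain the form of \eqref{sensor}. Apply them to a whole diffusion $(\xi,x)$ with continuous coefficients, and suppose that the resulting algebra consists exactly of the continuous functions of $(t,\xi)$. By (O2), the covariance matrix of $\xi$ does not depend on $x$. If it has constant rank, the projection onto its kernel is continuous. By (O3), the projected drift of $\xi$ does not depend on $x$ either. So $x$ enters the drift of $\xi$ only within the range of the diffusion coefficient, which is the role of the term $\gamma h^{\mathrm s}$.
\end{remark}

\subsection{$L^p$ estimates for FBSDEPs}

For $p\ge2$, put $\|Z\|_{\cS^p}=\|\sup_t|Z_t|\|_{L^p}$ and $\|Z\|_{\HH^p}=\|(\int_0^T|Z_t|^2dt)^{1/2}\|_{L^p}$. For integrands depending on $e$, we use $\|Z_t\|$ in place of $|Z_t|$. We abbreviate
\[
\|\Theta\|_{\cM^p}=\|X\|_{\cS^p}+\|y\|_{\cS^p}+\|z\|_{\HH^p}+\|\tilde z\|_{\HH^p}.
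\]
The next two lemmas adapt known arguments; see Delarue \cite{Del} and Delbaen and Tang \cite{DT}. They are proved in Appendix A.

\begin{lemma}\label{Lp}
Consider an uncontrolled system of the form \eqref{state} with random coefficients, where $b$ and $g$ may depend on $\tilde z\in L^2(\nu)$. Suppose that all coefficients are $L$-Lipschitz, and that $b,\sigma,f$ are $L_0$-Lipschitz in the backward variables. Let a superscript $0$ denote the value at the zero state, and put
\[
\mathcal D_p=|X_0|+\Big\||\phi^0|+\int_0^T(|b^0|+|g^0|)dt\Big\|_{L^p}+\|\sigma^0\|_{\HH^p}+\Big(\E\int_0^T\!\!\int_E|f^0|^p\nu(de)dt\Big)^{1/p}.
\]
There is $\varepsilon_0(L,T)>0$, nonincreasing in $T$, with the following property. If $L_0\sqrt T\le\varepsilon_0$, $p\ge2$ and $\mathcal D_p<\infty$, then the system has a unique solution in $\cM^2$, and $\|\Theta\|_{\cM^p}\le C_p\mathcal D_p$. For $p=2$ the estimate also holds on each $[t,T]$, conditionally on $\cF_t$, with a constant independent of $t$.
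\end{lemma}

We apply the lemma to \eqref{state}, to its linearization and to the adjoint system \eqref{adj}. Their Lipschitz constants are at most $CL$ and $CL_0$, where $C$ depends only on $\nu(E)$ and the dimensions. We take $\varepsilon_*=\varepsilon_0(CL,T)/C$. The lemma also applies to the difference of two solutions, which solves a system of the same kind.

\begin{lemma}\label{bmo}
Suppose that $\|n\|^2_{BMO}:=\sup_\tau\|\E[\int_\tau^T|n_t|^2dt|\cF_\tau]\|_\infty<\infty$, where $\tau$ runs over stopping times. Then $n\in\HH^p$ for all $p$. Consider a linear forward equation, or a linear backward equation, in which the coefficient of the unknown process in the $dt$ term is bounded by $C(1+|n|)$. If all other linear coefficients are bounded, then the solvability and the $L^p$ estimates of Lemma \ref{Lp} hold, with no smallness condition.
\end{lemma}

\subsection{The cost under the reference measure}

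Put $a=l-\frac1{2\theta}|h|^2+\frac1\theta\int_E(\ln\lambda+1-\lambda)d\nu$ and
\begin{equation}\label{S}
dS_t=a\,dt+\theta^{-1}h^jdW^j_t+\theta^{-1}\int_E\ln\lambda\,\tN,\qquad S_0=0.
\end{equation}
The coefficients of \eqref{S} are bounded, and so are their first two derivatives. Hence
\begin{equation}\label{expmom}
J=\theta^{-1}\ln\E e^{\theta(S_T+\varphi(X_T,y_0))},\qquad \sup_{\cU}\E e^{C|S_T|}<\infty\quad\text{for every }C.
\end{equation}

\begin{lemma}\label{cont}
Under Assumption \ref{A1}, $J$ is continuous on $\cU$.
\end{lemma}

\begin{proof}
Let $(u^i,v^i)\to(u,v)$, and let $\Theta$ be the state for $(u,v)$. The coefficients evaluated at $(\Theta,u^i,v^i)$ converge in $L^2$ to those at $(\Theta,u,v)$, by continuity, linear growth and uniform integrability. Lemma \ref{Lp} gives $\|\Theta^i-\Theta\|_{\cM^2}\to0$. It follows that $S^i_T\to S_T$ in $L^2$, and \eqref{expmom} completes the proof.
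\end{proof}

\section{Main results}

We first replace $\cU_{ad}$ by $\cU$, which is stable under spike variations. We then expand the cost and derive the maximum condition.

\subsection{Probes and the density of sampled strategies}

\begin{definition}
Let $t<T$, and let $\mu$ be a probability law on $\mathbb R^d$. A {\it probe} at $(t,\mu)$ consists of a time $t'\in[t,T)$, a deterministic step function $w:(t,t']\to U$, and an {\it output}. The output is a Borel function of finitely many samples $\Psi(\tau,\xi^\circ_\tau)$ at deterministic times $\tau\in[t,t']$. Here
\begin{equation}\label{nojump}
d\xi^\circ_\tau=\beta^{w_\tau}(\tau,\xi^\circ_\tau)d\tau+\gamma^{w_\tau}(\tau,\xi^\circ_\tau)d\Ws_\tau,
\end{equation}
and $\xi^\circ_t$ has law $\mu$ and is independent of the later increments of $\Ws$. The {\it energy} of the probe is $\int_t^{t'}(1+|w_\tau|^2)d\tau$.

A continuous function $\psi$, possibly vector valued, is {\it estimable} if for all $t,\mu$ and $\eta>0$ there is a probe at $(t,\mu)$ of energy at most $\eta$ whose output $\hat\psi$ satisfies
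\[
\PP\big(|\hat\psi-\psi(t,\xi^\circ_t)|>\eta\big)\le\eta.
\]
We call this an {\it $\eta$-probe} for $\psi$.
\end{definition}

We use the following stability property repeatedly.
\begin{enumerate}
\item[(S)] If a bounded control in \eqref{sensor} or \eqref{nojump} is overwritten by probes whose total energy tends to zero, then the solution converges to the original one, uniformly in probability.
\end{enumerate}
In \eqref{sensor}, overwriting means setting $u_\tau=w_\tau$ and $v_\tau\equiv w_\tau$. To check (S), note that along the original solution the coefficients change only during the probes, and by at most $C(1+|\xi_\tau|+|w_\tau|)$. Gronwall's inequality gives convergence in $\cS^2$ for bounded initial values. A general initial law is handled by localizing on the initial value.

\begin{lemma}\label{probe}
Under Assumption \ref{A1}, every element of $\cO$ is estimable. If Assumption \ref{A2}(2) also holds, then the map $(t,\xi)\mapsto\xi$ is estimable.
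\end{lemma}

\begin{proof}
The components of $\Psi$ are estimable by a probe of length zero. We show that the three rules preserve estimability.

{\it Rule (O1).} Let $\psi_1,\dots,\psi_i$ be estimable. Run $\eta'$-probes for them one after another, choosing each for the time and the law reached at the end of the previous one. As $\eta'\to0$, these times tend to $t$. By (S), the corresponding states tend to $\xi^\circ_t$ in probability. By continuity, the vector of outputs tends in probability to $(\psi_1,\dots,\psi_i)(t,\xi^\circ_t)$. So this vector is estimable, and so is any continuous function of it and of $t$.

{\it Rules (O2) and (O3).} Let $\psi^*$ be the continuous function produced by one of these rules from estimable functions and a point $w$. Let $\Phi$ be the vector of those functions, which is estimable by the previous paragraph. Solve \eqref{nojump} with the constant control $w$. For a grid $t=\tau_0<\dots<\tau_I=t+\delta$, form the sum
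\[
\frac1\delta\sum_{\ell<I}\Delta_\ell\psi\,\Delta_\ell\psi'\quad\text{for (O2)},\qquad
\frac1\delta\sum_{\ell<I}\sum_i\psi_i'(\tau_\ell,\xi^\circ_{\tau_\ell})\,\Delta_\ell\psi_i\quad\text{for (O3)}.
\]
Here $\Delta_\ell$ is the increment along $(\tau,\xi^\circ_\tau)$ over $[\tau_\ell,\tau_{\ell+1}]$. By It\^o's formula, the sum converges in probability to $\delta^{-1}\int_t^{t+\delta}\psi^*(\tau,\xi^\circ_\tau)d\tau$ as the mesh tends to zero. For (O3) this uses the vanishing of the martingale part. The limit tends to $\psi^*(t,\xi^\circ_t)$ as $\delta\to0$.

Choose $\delta$ with $t+2\delta<T$ and $\delta(1+|w|^2)<\eta/2$, and then a grid, so that the sum is within $\eta/2$ of $\psi^*(t,\xi^\circ_t)$ with probability greater than $1-\eta/2$. The sum is now a fixed polynomial in the values $\Phi(\tau_\ell,\xi^\circ_{\tau_\ell})$, $0\le\ell\le I$.

Immediately after each $\tau_\ell$, overwrite $w$ by an $\eta'$-probe for $\Phi$. Choose these probes successively, each for the law of the modified state at $\tau_\ell$. By (S), their outputs converge in probability to the original values $\Phi(\tau_\ell,\xi^\circ_{\tau_\ell})$ as $\eta'\to0$. For small $\eta'$, evaluating the polynomial at these outputs therefore gives an $\eta$-probe for $\psi^*$.

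{\it The identity map.} Given $t,\mu,\eta$, choose a compact set of $\mu$-measure greater than $1-\eta/2$. By (O1) and Assumption \ref{A2}(2), the functions $\psi(t,\cdot)$, $\psi\in\cO$, form a separating algebra that contains the constants. The Stone--Weierstrass theorem gives a vector of them within $\eta/2$ of $\xi$ on that set. An $\eta/2$-probe for this vector is an $\eta$-probe for $\xi$.
\end{proof}

\begin{theorem}\label{density}
Under Assumptions \ref{A1} and \ref{A2}, $\cU_{sam}$ is dense in $\cU$. Consequently $\inf_{\cU_{ad}}J=\inf_\cU J$ for every class satisfying \eqref{class}.
\end{theorem}

\begin{proof}
{\it Step 1: simple controls.} An element of $\cU$ is a square integrable predictable process in the separable metric space $U\times L^2(E_2,\nu;U)$. Actions whose first component lies in $U'$ are dense in this space. Predictable sets can be approximated in measure by finite unions of predictable rectangles. It therefore suffices to approximate a control $(u,v)$ of the following kind. There are a grid $(t_i)$ and a finite set $\mathbb A$ of such actions, and the value of $(u,v)$ on $(t_i,t_{i+1}]$ is a $\cG_{t_i}$-measurable element $\mathbf a_i$ of $\mathbb A$. Let $\xi$ be its sensor state.

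{\it Step 2: the sensor state determines the noise.} Let $\cG'_t\subseteq\cG_t$ be the completed $\sigma$-field generated by $\xi$ and $N_2$ up to time $t$. We claim that $\cG'_{t_i}=\cG_{t_i}$ for all $i$. This is clear for $i=0$. If it holds up to $i$, then the control is $\mathbb G'$-predictable up to $t_{i+1}$.

By Assumption \ref{A2}(1), the atoms of $N_3$ occur exactly at those jump times of $\xi$ that are not times of $N_2$. Their marks are Borel functions of $(t,\xi_{t-},\Delta\xi_t)$, by the Lusin--Souslin theorem. Subtracting the jumps and the drift from $\xi$ shows that the continuous martingale $M=\int\gamma\,d\Ws$ is $\mathbb G'$-adapted up to $t_{i+1}$. Put $\gamma^+=(\gamma^\top\gamma)^{-1}\gamma^\top$. Then $\Ws$ is the limit in probability of $\int1_{\{|\gamma^+|\le\rho\}}\gamma^+dM$ as $\rho\to\infty$. So $\Ws$ is also $\mathbb G'$-adapted up to $t_{i+1}$, and the claim follows.

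{\it Step 3: finitely many rounded samples suffice.} The process $\xi$ is c\`adl\`ag and almost surely continuous at $t_i$. Up to null sets, $\cG_{t_i}$ is therefore generated by $N_2|_{[0,t_i]}$ and the values $\xi_\tau$ at rational $\tau<t_i$. Choose a countable dense set of real numbers, none of which is an atom of a coordinate of $\xi_\tau$ for rational $\tau$. Finitely many of these numbers define a partition of $\mathbb R^d$ into boxes. Write $Q(\xi)$ for the box containing $\xi$.

As more times and numbers are used, the $\sigma$-fields generated by the rounded samples and $N_2|_{[0,t_i]}$ increase to $\cG_{t_i}$, up to null sets. Given $\eta>0$, we can thus find times $\tau_1<\dots<\tau_I<T$, one partition, and measurable $\mathbb A$-valued maps $F_i$ such that
\begin{equation}\label{round}
\mathbf a_i=F_i\big((Q(\xi_{\tau_\ell}))_{\tau_\ell<t_i},\,N_2|_{[0,t_i]}\big)\quad\text{for all }i
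\end{equation}
with probability greater than $1-\eta$. Almost surely, each $\xi_{\tau_\ell}$ lies in the interior of its box.

{\it Step 4: insertion of probes.} Immediately after each $\tau_\ell$, overwrite $(u,v)$ by an $\eta'$-probe for $\xi$, which exists by Lemma \ref{probe}. Call the resulting control $(u',v')$ and its sensor state $\xi'$. The probes are chosen successively, each for the law of $\xi'_{\tau_\ell}$. For small $\eta'$ the probing intervals $(\tau_\ell,\tau'_\ell]$ are disjoint and contain no $t_i$.

The state $\xi'_{\tau_\ell}$ is independent of the later Brownian increments. Outside an event of probability at most $I\nu(E)\eta'$, no jump occurs during the probes, so that $\xi'$ follows \eqref{nojump} there. Together with (S), this shows that the outputs $\hat\xi_\ell$, computed from $\Psi(\tau,\xi'_\tau)$, tend to $\xi_{\tau_\ell}$ in probability as $\eta'\to0$. Let $\Omega'$ be the event on which \eqref{round} holds with $\hat\xi_\ell$ in place of $\xi_{\tau_\ell}$. Then $\PP(\Omega')>1-2\eta$ for small $\eta'$.

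{\it Step 5: closing the loop.} Define a sampled strategy as follows. On the probing intervals it runs the probes of Step 4 and computes their outputs from its own observation. On the rest of $(t_i,t_{i+1}]$ it uses the action obtained by evaluating $F_i$ at the rounded outputs and $N_2|_{[0,t_i]}$. All outputs needed for this are available before $t_i$.

Let $(u'',v'')\in\cU_{sam}$ be the control generated. By induction on $i$ and pathwise uniqueness for \eqref{sensor}, on $\Omega'$ this control equals $(u',v')$ and its sensor state equals $\xi'$. Outside the probing intervals, both $(u,v)$ and $(u'',v'')$ take values in $\mathbb A$. Hence
\[
\E\int_0^T\big(|u''_t-u_t|^2+\|v''_t-v_t\|^2\big)dt\le C_{\mathbb A}(\eta+I\eta').
\]
Let $\eta'\to0$ and then $\eta\to0$. This proves density, and Lemma \ref{cont} gives the equality of the infima.
\end{proof}

\subsection{Spike variation}

Fix $(\bar u,\bar v)\in\cU$, with state $(\bar\Theta,\bar S)$. The jump control remains $\bar v$ from now on, and we omit it from the notation. Coefficients and derivatives written without arguments are evaluated along $(\bar\Theta,\bar u,\bar v)$.

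Fix $w\in U$ and a $\mathbb G$-predictable set $\cZ$ on which $\bar u$ is bounded. For $\bar t<T$ and small $\epsilon>0$, set
\[
\chi_t=1_\cZ(t)1_{(\bar t,\bar t+\epsilon]}(t),\qquad u^\epsilon=\chi w+(1-\chi)\bar u.
\]
Then $(u^\epsilon,\bar v)\in\cU$. A hat now denotes the difference between a perturbed and an unperturbed quantity, as in $\hat\Theta=\Theta^\epsilon-\bar\Theta$.

\subsection{Variational equations}

For a matrix-valued triple $(m,n,\tilde n)$, define
\begin{gather*}
B^j=\sigma^j_X+\sigma^j_ym,\qquad F=f_X+f_ym_-,\qquad K^j=mB^j+n^j,\qquad\tilde K=m_-F+\tilde n(I+F).
\end{gather*}
Let $\cK$ be the block column with entries $I$, $m$, $(K^j)_j$ and $(\int_{E_i}\tilde K\,d\nu)_i$. It maps a variation of $X$ to a variation of $\Theta$. The decoupling equation is
\begin{equation}\label{ric}
\left\{\begin{aligned}
-dm_t&=\Big\{(mb_\Theta+g_\Theta)\cK+n^jB^j+\int_E\tilde nF\,d\nu\Big\}dt-n^jdW^j_t-\int_E\tilde n\,\tN,\\
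m_T&=\phi_X.
\end{aligned}\right.
\end{equation}
The following lemma is proved in Appendix B.

\begin{lemma}\label{riclem}
Under Assumption \ref{A1}, equation \eqref{ric} has a unique solution with $m$ and $\tilde n$ bounded and $\|n\|_{BMO}<\infty$.
\end{lemma}

Thus only the $z$ block of $\cK$ can be unbounded, and $|\cK|\le C(1+|n|)$. Next define the positive martingale $r$ and its integrands by
\begin{equation}\label{r}
r_t=\frac{\E[e^{\theta(\bar S_T+\varphi)}|\cF_t]}{\E e^{\theta(\bar S_T+\varphi)}},\qquad dr_t=R^j_tdW^j_t+\int_E\tilde R_t(e)\tN.
\end{equation}
By \eqref{expmom}, $r\in\cS^p$ and $R,\tilde R\in\HH^p$ for all $p$.

\begin{assumption}\label{A3}
(1) Either $h$ does not depend on $z$, or $n$ is bounded. (2) For some constant $C$, $|R^jh^j_k|\le Cr$ almost everywhere.
\end{assumption}

Both parts hold automatically if $h=h(t,X,y,u)$. Bounds of both kinds are also imposed in \cite{LS}, on the decoupling process and on the derivatives of the generator.

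Put $\delta\sigma^j=\sigma^j(t,\bar X_t,\bar y_t,w)-\sigma^j$. Let $\Delta$ be the variation of $\Theta$ whose $z^j$ components are $m\,\delta\sigma^j$ and whose other components vanish. For $\psi=b,g,h,l$, put $\delta\psi=\psi(t,\bar\Theta_t+\Delta_t,w)-\psi$. Define
\begin{gather*}
\mathbf A=\begin{pmatrix}b_\Theta\cK&0\\a_\Theta\cK&0\end{pmatrix},\qquad
\mathbf B^j=\begin{pmatrix}B^j&0\\\theta^{-1}h^j_\Theta\cK&0\end{pmatrix},\\
\mathbf F=\begin{pmatrix}F&0\\\theta^{-1}(\ln\lambda)_X&0\end{pmatrix},\qquad
\bm\delta^j=\begin{pmatrix}\delta\sigma^j\\\theta^{-1}\delta h^j\end{pmatrix}.
\end{gather*}
We have $|\mathbf A|\le C(1+|n|)$. The matrix $\mathbf F$ is bounded, and so is $\mathbf B^j$ by Assumption \ref{A3}(1). By Lemma \ref{bmo}, the variational equation
\begin{equation}\label{var}
d\mathbf X_t=\mathbf A\mathbf X_tdt+(\mathbf B^j\mathbf X_t+\chi\bm\delta^j)dW^j_t+\int_E\mathbf F\mathbf X_{t-}\tN,\qquad\mathbf X_0=0,
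\end{equation}
has a unique solution $\mathbf X=(X^1,S^1)$. Put
\[
\Theta^1=\cK X^1,\qquad\check\Theta=\hat\Theta-\Theta^1-\chi\Delta.
\]
The $\tilde z$ component associated with the remainder $\check\Theta$ is $\hat{\tilde z}-\tilde KX^1_-$.

The process $\Xi=|\bar\Theta|+\|\bar v\|+(1+|n|)(1+|\bar X|+|\bar y|)$ belongs to every $\HH^p$. By Lebesgue's differentiation theorem, almost every $\bar t$ satisfies
\begin{equation}\label{leb}
\E\int_{\bar t}^{\bar t+\epsilon}\Xi_t^2dt=O(\epsilon).
\end{equation}
The following estimates are proved in Appendix C.

\begin{lemma}\label{est}
Let Assumptions \ref{A1} and \ref{A3} and \eqref{leb} hold. For all $p\ge2$,
\begin{gather}
\|\hat\Theta\|_{\cM^p}+\|\hat S\|_{\cS^p}+\|\mathbf X\|_{\cS^p}=O(\sqrt\epsilon),\qquad\|\chi\Theta^1\|_{\HH^p}=o(\sqrt\epsilon),\label{est1}\\
\|\check\Theta\|_{\cM^2}=O(\epsilon),\qquad\|(\hat X,\hat S)-\mathbf X\|_{\cS^p}=o(\sqrt\epsilon).\label{est2}
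\end{gather}
In particular, $\hat y_0=O(\epsilon)$.
\end{lemma}

\subsection{Adjoint equations and the maximum condition}

Define the Hamiltonian
\[
H(t,\Theta,u)=r_ta+\theta^{-1}R^j_th^j+p_t\cdot b+q^j_t\cdot\sigma^j+s_t\cdot g+\int_E\big(\theta^{-1}\tilde R_t\ln\lambda+\tilde q_t\cdot f\big)d\nu,
\]
where the coefficients are evaluated at $(t,\Theta,u,\bar v_t)$. The first-order adjoint system is
\begin{equation}\label{adj}
\left\{\begin{aligned}
ds_t&=H_ydt+H_{z^j}dW^j_t+\sum_{i=1}^3\int_{E_i}H_{k_i}\tN,&s_0&=\E[r_T\varphi_y],\\
-dp_t&=H_Xdt-q^j_tdW^j_t-\int_E\tilde q_t(e)\tN,&p_T&=r_T\varphi_X+\phi_X^\top s_T.
\end{aligned}\right.
\end{equation}
Its free terms satisfy $\mathcal D_p<\infty$ for all $p$. For the jump term this follows from Assumption \ref{A3}(2). By Lemma \ref{Lp}, the system has a unique solution, which lies in every $\cM^p$. Put
\[
\Lambda=r+|p|+|s|+|R|+|q|+\|\tilde R\|+\|\tilde q\|,\qquad\Upsilon=\Lambda+(r+|p|+|s|)|n|^2.
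\]
Then $\Lambda$ belongs to every $\HH^p$, and $\int_0^T\Upsilon dt$ has all moments. Uniformly in $(\Theta,u)$,
\begin{equation}\label{Hbd}
|H_\Theta(t,\Theta,u)|+|H_{\Theta\Theta}(t,\Theta,u)|\le C\Lambda_t,\qquad|\cK_t^\top H_{\Theta\Theta}(t,\Theta,u)\cK_t|\le C\Upsilon_t.
\end{equation}
The second bound uses Assumption \ref{A3}(1) and the fact that $\sigma,f,\lambda$ do not depend on $z$.

The second-order adjoint equation, for symmetric matrices, is
\begin{equation}\label{P}
\left\{\begin{aligned}
-d\mathbf P_t&=\Big\{\mathbf P\mathbf A+\mathbf A^\top\mathbf P+\mathbf B^{j\top}\mathbf P\mathbf B^j+\mathbf Q^j\mathbf B^j+\mathbf B^{j\top}\mathbf Q^j+\operatorname{diag}(\cK^\top H_{\Theta\Theta}\cK,0)\\
&\qquad+\int_E\big[\mathbf F^\top(\mathbf P+\tilde{\mathbf Q})\mathbf F+\tilde{\mathbf Q}\mathbf F+\mathbf F^\top\tilde{\mathbf Q}\big]d\nu\Big\}dt-\mathbf Q^jdW^j_t-\int_E\tilde{\mathbf Q}\,\tN,\\
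\mathbf P_T&=\operatorname{diag}(r_T\varphi_{XX}+s_T\cdot\phi_{XX},0)+\theta r_T\binom{\varphi_X}{1}\binom{\varphi_X}{1}^{\!\top}.
\end{aligned}\right.
\end{equation}
By \eqref{Hbd} and Lemma \ref{bmo}, it has a unique solution with $\mathbf P\in\cS^p$ and $\mathbf Q,\tilde{\mathbf Q}\in\HH^p$ for all $p$. Finally, define
\begin{equation}\label{Ham}
\cH_t(w)=H(t,\bar\Theta_t+\Delta_t,w)-H(t,\bar\Theta_t,\bar u_t)-H_\Theta\cdot\Delta_t+\tfrac12\bm\delta_t^{j\top}\mathbf P_t\bm\delta^j_t.
\end{equation}
By the growth conditions and H\"older's inequality, $\E\int_0^T|\cH_t(w)|dt<\infty$.

\begin{proposition}\label{spike}
Under Assumptions \ref{A1} and \ref{A3}, for almost every $\bar t$,
\[
J(u^\epsilon,\bar v)-J(\bar u,\bar v)=\epsilon\,\E\big[1_\cZ(\bar t)\cH_{\bar t}(w)\big]+o(\epsilon).
\]
\end{proposition}

\begin{proof}
Let $\bar t$ be a Lebesgue point of $\E\Xi_t^2$, $\E\Lambda_t^2$ and $\E[1_\cZ(t)\cH_t(w)]$. The moment bounds above make all local martingales in this proof true martingales.

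{\it Step 1: first-order duality.} It\^o's formula for $r\hat S+p\cdot\hat X-s\cdot\hat y$ gives the exact identity
\begin{equation}\label{dual}
\E\big[r_T(\hat S_T+\varphi_X\cdot\hat X_T+\varphi_y\cdot\hat y_0)\big]
=\E\int_0^T(\hat H-H_\Theta\cdot\hat\Theta)dt+\E\big[s_T\cdot(\hat\phi-\phi_X\hat X_T)\big].
\end{equation}

{\it Step 2: the integrand on the spike.} Put $\cH^0=H(t,\bar\Theta+\Delta,w)-H-H_\Theta\cdot\Delta$. Where $\chi=1$, the integrand in \eqref{dual} differs from $\cH^0$ by at most $C\Lambda(|\Theta^1|+|\check\Theta|)$. By Lemma \ref{est}, the expected integral of this error is at most
\[
C\|\chi\Lambda\|_{\HH^2}\big(\|\chi\Theta^1\|_{\HH^2}+\|\check\Theta\|_{\HH^2}\big)=O(\sqrt\epsilon)\,o(\sqrt\epsilon).
\]

{\it Step 3: the integrand off the spike.} Where $\chi=0$, the integrand is $\mathcal R(\Theta^1+\check\Theta)$, where
\[
\mathcal R(\vartheta)=H(t,\bar\Theta+\vartheta,\bar u)-H-H_\Theta\cdot\vartheta.
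\]
By \eqref{Hbd}, $|\nabla\mathcal R(\vartheta)|\le C\Lambda(1\wedge|\vartheta|)$. Both $\Theta^1$ and $\check\Theta$ tend to zero in measure. Dominated convergence and \eqref{est2} therefore give
\[
\E\int_0^T|\mathcal R(\Theta^1+\check\Theta)-\mathcal R(\Theta^1)|dt\le C\|\check\Theta\|_{\HH^2}\big\|\Lambda\big(1\wedge(|\Theta^1|+|\check\Theta|)\big)\big\|_{\HH^2}=o(\epsilon).
\]
By Taylor's formula, $|\mathcal R(\Theta^1)-\frac12\Theta^{1\top}H_{\Theta\Theta}\Theta^1|\le|X^1|^2\omega^\epsilon$, where
\[
\omega^\epsilon=\sup_{0\le\rho\le1}\big|\cK^\top\big(H_{\Theta\Theta}(t,\bar\Theta+\rho\Theta^1,\bar u)-H_{\Theta\Theta}\big)\cK\big|\le C\Upsilon.
\]
Since $\omega^\epsilon\to0$ in measure, $\int_0^T(\omega^\epsilon+\chi\Upsilon)dt\to0$ in $L^2$. Also $\|X^1\|_{\cS^4}^2=O(\epsilon)$. Combining these estimates with Step 2, we obtain
\begin{equation}\label{run}
\E\int_0^T(\hat H-H_\Theta\cdot\hat\Theta)dt=\E\int_0^T\Big(\chi\cH^0+\frac12\Theta^{1\top}H_{\Theta\Theta}\Theta^1\Big)dt+o(\epsilon).
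\end{equation}

{\it Step 4: terminal terms.} Put $D=\hat S_T+\hat\varphi$. The cost difference equals $\theta^{-1}\ln\E[r_Te^{\theta D}]$. By \eqref{expmom} and \eqref{est1},
\[
\E[r_Te^{\theta D}]=1+\theta\,\E\big[r_T(D+\tfrac\theta2D^2)\big]+O(\epsilon^{3/2}).
\]
Use \eqref{est2}, the bound $\hat y_0=O(\epsilon)$, and the boundedness and continuity of the second derivatives. Up to errors that are $o(\epsilon)$ in $L^2$, they give
\begin{gather*}
\hat\varphi-\varphi_X\cdot\hat X_T-\varphi_y\cdot\hat y_0=\tfrac12\varphi_{XX}[X^1_T,X^1_T],\qquad\hat\phi-\phi_X\hat X_T=\tfrac12\phi_{XX}[X^1_T,X^1_T],\\
D^2=(S^1_T+\varphi_X\cdot X^1_T)^2.
\end{gather*}
With \eqref{dual} and \eqref{run}, this yields
\[
\E\big[r_T(D+\tfrac\theta2D^2)\big]=\E\int_0^T\chi\cH^0dt+\frac12\E\Big[\mathbf X_T^\top\mathbf P_T\mathbf X_T+\int_0^T\Theta^{1\top}H_{\Theta\Theta}\Theta^1dt\Big]+o(\epsilon).
\]

{\it Step 5: second-order duality.} By It\^o's formula for $\mathbf X^\top\mathbf P\mathbf X$, the last expectation equals
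\[
\E\int_0^T\chi\big[\bm\delta^{j\top}\mathbf P\bm\delta^j+2\bm\delta^{j\top}(\mathbf P\mathbf B^j+\mathbf Q^j)\mathbf X\big]dt.
\]
On $\cZ$ we have $|\bm\delta|\le C(1+|\bar X|+|\bar y|)$. The term containing $\mathbf X$ is therefore at most
\[
C\|\chi\bm\delta\|_{\HH^4}\|\mathbf X\|_{\cS^4}\|\chi(|\mathbf P|+|\mathbf Q|)\|_{\HH^2}=O(\sqrt\epsilon)\,O(\sqrt\epsilon)\,o(1).
\]
Hence $\E[r_Te^{\theta D}]=1+\theta\,\E\int_0^T\chi\cH_t(w)dt+o(\epsilon)$. The choice of $\bar t$ completes the proof.
\end{proof}

We can now state the maximum principle.

\begin{theorem}\label{main}
Consider the problem \eqref{state}--\eqref{cost} under Assumptions \ref{A1} and \ref{A2}, with any admissible class satisfying \eqref{class}. Let $(\bar u,\bar v)$ minimize $J$ over $\cU_{ad}$. If $h$ depends on $(z,k)$, suppose also that Assumption \ref{A3} holds along this control. Then, for every $w\in U$,
\begin{equation}\label{MP}
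\E\big[\cH_t(w)\,\big|\,\cG_t\big]\ge0,\qquad\text{a.e. }t\in[0,T],\ \PP\text{-a.s.}
\end{equation}
Here $\cH$ is given by \eqref{Ham}, with the solutions of \eqref{ric}, \eqref{r}, \eqref{adj} and \eqref{P}.
\end{theorem}

\begin{proof}
By Theorem \ref{density}, $(\bar u,\bar v)$ minimizes $J$ over all of $\cU$. Let $\cH^*$ be the conditional expectation of $\cH(w)$ given the $\mathbb G$-predictable $\sigma$-field, under $dt\otimes d\PP$. Since $\cG_{t-}=\cG_t$, it is a version of the left side of \eqref{MP}. Apply Proposition \ref{spike} with $\cZ=\{\cH^*<0,\ |\bar u|\le M\}$. Optimality gives $\E[1_\cZ(t)\cH^*_t]\ge0$ for almost every $t$, so $\cZ$ is a null set. Let $M\to\infty$.
\end{proof}

By the tower property, \eqref{MP} implies the same inequality given the observations up to time $t$. The choice $\cU_{ad}=\cU$ shows that \eqref{MP} also applies to a limit in $\cU$ of a minimizing sequence of sampled strategies.

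\begin{remark}
To compare with \cite{LS}, note that the last diagonal entry of $\mathbf P$ is $\theta r$. Define $\kappa,\alpha,P,\pi$ by
\[
R=r(\theta\kappa+h),\qquad\mathbf P=\begin{pmatrix}P+\theta r\alpha\alpha^\top&\theta r\alpha\\\theta r\alpha^\top&\theta r\end{pmatrix},\qquad\pi^j=\alpha\cdot\delta\sigma^j.
\]
Substitution in \eqref{Ham} gives
\begin{align*}
\cH_t(w)&=\tfrac12\delta\sigma^{j\top}P\,\delta\sigma^j+q^j\cdot\delta\sigma^j+p\cdot(\delta b-b_\Theta\Delta)+s\cdot(\delta g-g_\Theta\Delta)\\
&\quad+r\big[\delta l-l_\Theta\Delta+\kappa\cdot(\delta h-h_\Theta\Delta)+\pi\cdot\delta h+\tfrac\theta2|\pi|^2\big].
\end{align*}
This has the form of the integrand in the variational inequality of \cite[Section 3.4]{LS}, with the quadratic-exponential generator written out. In the setting of Remark \ref{embed}, $\cG_t=\cF^Y_t$ whenever the jumps of $Y$ determine $N_2$. Proposition \ref{spike} does not use Assumption \ref{A2}, so it also gives the maximum condition for controls restricted to any fixed subfiltration of $\mathbb G$.
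\end{remark}

\section{Applications and examples}

In this section the coefficients are taken to satisfy Assumption \ref{A1} and to be continuous in time.

\subsection{Models with state-dependent observation noise}

{\it A scalar state.} Take the model of \cite{LS} with forward and observation coefficients that do not involve the backward variables. Replace $\sigma_3(t)$ by $\sigma_3(t,x,u)$. Put both the state and $Y$ into $\xi$, and both Brownian motions into $\Ws$. Put the unobserved marks into $E_3$, and take $h=0$. Then
\[
\gamma=\begin{pmatrix}\sigma_1&\sigma_2\\0&\sigma_3\end{pmatrix},\qquad[Y,Y]_w=\sigma_3^2(t,x,w).
\]
Suppose that $\sigma_1\sigma_3\ne0$, that the unobserved jump size is injective and nonzero in the mark, and that the functions $\sigma_3^2(t,\cdot,w)$, $w\in U$, together separate points. Then Assumption \ref{A2} holds and $\mathbb G=\mathbb F$. On any horizon, the value equals the value under full information. Every optimal control satisfies $\cH_t(w)\ge0$ with no conditional expectation.

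\medskip
{\it Stochastic volatility with a hidden factor.} Let $\xi=(Y,V)$, where $Y$ is an observed log price and $V$ is an unobserved volatility factor. With $\Ws=(W^1,W^2)$, let
\[
dY_t=\varsigma(V_t,u_t)dW^1_t,\qquad dV_t=\beta_0(V_t)dt+\varsigma_1(V_t)dW^1_t+\varsigma_2(V_t)dW^2_t,
\]
where $\varsigma,\varsigma_2>0$. The physical drift of $Y$ is $\varsigma h^1(t,X,y,u)$. The block $x$ may contain wealth and a hidden economic factor with jumps, coupled to a recursive utility $y$. Assumption \ref{A2} holds as soon as $\varsigma(\cdot,w)$ is injective for one $w\in U$. The maximum condition is then conditioned on the noises of both price and volatility. The noise specific to the hidden factor is averaged out.

\medskip
{\it Noise-free and indirect outputs.} Let $dY_t=\beta_1(V_t,u_t)dt$ and $dV_t=d\Ws_t$, so that the observation has no noise of its own. Rule (O3) gives $\beta_1(\cdot,w)\in\cO$. Assumption \ref{A2} holds if these functions separate points.

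The rules can also be iterated. Let $Y=\xi^1$, $d\xi^i=\varsigma_i(\xi^{i+1})dW^i$ for $i<d$, and $d\xi^d=dW^d$. Suppose that each $\varsigma_i$ is smooth and positive, with nonvanishing derivative. Put $\psi_1=\xi^1$ and $\psi_{i+1}=[\psi_i,\psi_i]_w$. By induction, $\psi_i$ depends only on $\xi^1,\dots,\xi^i$ and has nonzero derivative in $\xi^i$. So Assumption \ref{A2} holds, although only one coordinate is observed.

\subsection{Strictness of the condition and the need for observability}

Let $\theta>0$ and $U=\{0,1\}$. There are no jumps and no backward variables, and $h=\varphi=0$. Take $X=\xi=(Y,V)$ with $Y_0=V_0=0$, and
\[
dY_t=\big(2+u_t\varsigma(V_t)\big)dW^1_t,\qquad dV_t=dW^2_t,\qquad l=u\big(\tfrac12+\tanh V\big).
\]
Only $Y$ is observed. Along $\bar u\equiv0$ we have $r=1$, $p=q=0$ and $\mathbf P=\operatorname{diag}(0,0,\theta)$. Hence
\[
\cH_t(1)=\tfrac12+\tanh V_t.
\]
Under this control $Y=2W^1$ is independent of $V$, so $\E[\cH_t(1)|\cF^Y_t]=\frac12>0$. On the other hand, $\E[\cH_t(1)|\cG_t]=\cH_t(1)$ is negative with positive probability for every $t>0$.

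{\it The case $\varsigma=\tanh$.} The function $[Y,Y]_1=(2+\tanh V)^2$ is injective in $V$, so Assumption \ref{A2} holds. The control $\bar u$ satisfies the inequality given $\cF^Y_t$. By Jensen's inequality, it even minimizes $J$ among all controls predictable for the filtration of $W^1$, which is its own observation filtration. Nevertheless Theorem \ref{main} shows that it is not optimal in any class \eqref{class}. Indeed, Theorem \ref{density} and pointwise minimization of $l$ give
\[
\inf_{\cU_{ad}}J=\frac1\theta\ln\E\exp\Big\{\theta\int_0^T\min\big(0,\tfrac12+\tanh V_t\big)dt\Big\}<0=J(\bar u).
\]
Thus \eqref{MP} is strictly stronger than the condition given $\cF^Y_t$.

{\it The case $\varsigma=\cos$.} For any sampled strategy, replacing $W^2$ by $-W^2$ leaves $Y$ and $u$ unchanged. Therefore $\E[u_t\tanh V_t]=0$, and Jensen's inequality gives $J(u)\ge\frac12\E\int_0^Tu_tdt\ge0$. So $\bar u$ is optimal in $\cU_{sam}$, yet it violates \eqref{MP}. Assumptions \ref{A1}, \ref{A2}(1) and \ref{A3} all hold. Hence Assumption \ref{A2}(2) cannot be removed from Theorem \ref{main}.

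\section{Concluding remarks}

Under Assumptions \ref{A1}--\ref{A3}, the risk-sensitive global maximum principle extends to observations whose noise depends on the state and the control, or is absent. The maximum condition then holds given the noise of the whole sensor subsystem.

Several cases are not covered. The sensor coefficients may not depend on the backward variables, and $\gamma$ may not lose injectivity on an open set of controls. As in \cite{LS}, the coefficients $\sigma$ and $f$ do not depend on $(z,\tilde z)$, and we give no condition on the values $\bar v$ of the control at jump times. We do not prove that an optimal control exists.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section*{Appendix A: Proofs of Lemmas \ref{Lp} and \ref{bmo}}

\begin{proof}[Proof of Lemma \ref{Lp}]
Given $(y,z,\tilde z)$, solve the forward equation, and then solve the backward equation with the resulting $X$. By the standard $L^2$ estimates, this map has Lipschitz constant at most $C(L,T)L_0\sqrt T$, where $C(L,T)$ is nondecreasing in $T$. For small $\varepsilon_0$ it is a contraction, on $[0,T]$ and on each $[t,T]$. This proves the case $p=2$. Multiplying the equations by indicators of events in $\cF_t$ gives the conditional version.

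Let $\Phi_t(x)$ be the value at time $t$ of the backward component when the forward equation starts from $x$ at time $t$. By the conditional estimate, $\Phi_t$ has a version that is Lipschitz in $x$, with a deterministic constant $L'$ independent of $t$. The same estimate and Jensen's inequality give $\|\Phi_t(0)\|_{L^p}\le C\mathcal D_p$. Approximating $X_t$ by simple random variables and using uniqueness, we get $y_t=\Phi_t(X_t)$.

Now take an interval $[t,t+\delta]$ with $\delta\le1$, and use the terminal map $\Phi_{t+\delta}$. In the norms with exponent $p$, the map above has Lipschitz constant at most $C(p,L,L')\delta^{1/p}$. This follows from the Doob and Burkholder--Davis--Gundy inequalities and the following two bounds, valid for $p\ge2$ and finite $\nu$:
\[
\E\sup\Big|\iint\psi\,\tN\Big|^p\le C\,\E\iint|\psi|^p\nu(de)dt,\qquad\E\langle M\rangle^{p/2}\le C\,\E[M]^{p/2}.
\]
For small $\delta$, the local system therefore has a solution in $\cM^p$, with norm at most $C(\|X_t\|_{L^p}+\mathcal D_p)$. By local uniqueness in $\cM^2$, it is the restriction of the global solution. Finitely many such intervals cover $[0,T]$.
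\end{proof}

\begin{proof}[Proof of Lemma \ref{bmo}]
We use Garsia's lemma \cite[VI.99]{DM}. It states that if $A$ is continuous, adapted and increasing, $A_0=0$, and $\E[A_T-A_\tau|\cF_\tau]\le\E[\zeta|\cF_\tau]$ for all stopping times $\tau$, then $\|A_T\|_{L^p}\le p\|\zeta\|_{L^p}$. Taking $A=\int|n|^2dt$ gives the first claim.

Let $Z$ be c\`adl\`ag and adapted on an interval $[t_0,t_1]$ of length $\delta$, with running supremum $Z^*$ of $|Z|$. Put $G_t=\int_t^{t_1}|n|\,dt'$. Then $\E[G_\tau|\cF_\tau]\le\sqrt\delta\|n\|_{BMO}$ at every stopping time in the interval. Integration by parts and optional projection give
\[
\E\Big[\int_\tau^{t_1}|n_t|Z^*_tdt\Big|\cF_\tau\Big]=\E\Big[Z^*_\tau G_\tau+\int_{(\tau,t_1]}G_t\,dZ^*_t\Big|\cF_\tau\Big]\le\sqrt\delta\|n\|_{BMO}\,\E[Z^*_{t_1}|\cF_\tau].
\]
Hence $\|\int_{t_0}^{t_1}|n||Z|dt\|_{L^p}\le p\sqrt\delta\|n\|_{BMO}\|Z\|_{\cS^p}$. The Picard map of the linear forward or backward equation is therefore a contraction on intervals of a fixed small length. Joining these intervals proves the lemma.
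\end{proof}

\section*{Appendix B: Proof of Lemma \ref{riclem}}

\begin{proof}
Let $\mathfrak f(m,n,\tilde n)$ be the generator of \eqref{ric}. It is affine in $n$, and the coefficient of $n$ is affine in $m$. For two triples with $|m|,|\tilde n|,|m'|,|\tilde n'|\le M'$, we have
\begin{equation}\label{ricbd}
|\mathfrak f|\le C_{M'}(1+|n|),\qquad|\mathfrak f-\mathfrak f'|\le C_{M'}\big[(1+|n|)|m-m'|+|n-n'|+\|\tilde n-\tilde n'\|\big].
\end{equation}

Consider a backward equation on $[t_1-\delta,t_1]$ with terminal value bounded by $M$ and a given generator process $\mathfrak f_t$. Suppose that $\E[\int_\tau^{t_1}|\mathfrak f_t|dt|\cF_\tau]\le\rho$ for all stopping times $\tau$ in the interval. Its solution satisfies
\begin{equation}\label{lin}
|m|\le M+\rho,\qquad|\tilde n|\le2(M+\rho),\qquad\|n\|_{BMO}^2\le M^2+2(M+\rho)\rho.
\end{equation}
The first bound follows by taking conditional expectations. The second holds at the atoms of $N$, where $\tilde n$ is the jump of $m$, and hence almost everywhere by the compensation formula. The third follows from It\^o's formula for $|m|^2$.

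On the set defined by \eqref{lin} with $\rho=1$, the first inequality in \eqref{ricbd} allows $\rho=C_M\sqrt\delta$. Applying \eqref{lin} to differences shows that the Picard map has Lipschitz constant at most $C_M\sqrt\delta$ for the norm $\|m\|_\infty+\|\tilde n\|_\infty+\|n\|_{BMO}$. So \eqref{ric} is solvable on an interval whose length depends only on $M$. The difference estimate also gives uniqueness in the stated class.

It remains to bound $m$ a priori. Suppose that a solution exists on $[t,T]$. By Lemma \ref{bmo}, the equation
\[
dZ=b_\Theta\cK Z\,d\tau+B^jZ\,dW^j+\int_EFZ_-\tilde N(de,d\tau),\qquad Z_t=x,
\]
has a solution with all moments. By It\^o's formula, $(Z,mZ,KZ,\tilde KZ_-)$ solves the homogeneous linearization of \eqref{state} on $[t,T]$, and it belongs to $\cM^2$. The conditional estimate in Lemma \ref{Lp} gives $|m_tx|\le C|x|$, with $C$ independent of $t$. Thus the local construction reaches time $0$ in finitely many steps.
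\end{proof}

\section*{Appendix C: Proof of Lemma \ref{est}}

\begin{proof}
{\it Proof of \eqref{est1}.} On $\cZ$, replacing $\bar u$ by $w$ changes $b$ and $g$ by at most $C\Xi$. Moreover $|\bm\delta|+|\Delta|\le C(1+|\bar X|+|\bar y|)$ there. Hence
\[
\Big\|\int_0^T\chi\Xi\,dt\Big\|_{L^p}\le\sqrt\epsilon\,\|\Xi\|_{\HH^p},\qquad\|\chi\bm\delta\|_{\HH^p}=O(\sqrt\epsilon).
\]
Lemmas \ref{Lp} and \ref{bmo} give the bounds for $\hat\Theta$ and $\mathbf X$. The bound for $\hat S$ follows from $|\hat a|+|\hat h|\le C(|\hat\Theta|+\chi)$ and $|\widehat{\ln\lambda}|\le C|\hat X_-|$. Finally,
\[
\|\chi\Theta^1\|_{\HH^p}\le\|X^1\|_{\cS^{2p}}\|\chi\cK\|_{\HH^{2p}},
\]
and the last factor tends to zero by dominated convergence.

{\it The remainder $\check\Theta$.} By \eqref{ric}, \eqref{var} and It\^o's formula,
\[
-d(mX^1)=(g_\Theta\Theta^1-\chi n^j\delta\sigma^j)dt-(K^jX^1+\chi m\,\delta\sigma^j)dW^j_t-\int_E\tilde KX^1_-\tN.
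\]
So $\check\Theta$ solves the linearization of \eqref{state}, with initial value zero and certain free terms. With $\rho=\sup_t(|\hat X_t|+|\hat y_t|)$, these terms are bounded as follows:
\begin{align*}
\text{drift:}\quad&|\hat b-b_\Theta(\hat\Theta-\chi\Delta)|\le C|\hat\Theta|^2+C\chi(|\hat\Theta|+\Xi),\\
\text{generator:}\quad&|\hat g-g_\Theta(\hat\Theta-\chi\Delta)+\chi n^j\delta\sigma^j|\le C|\hat\Theta|^2+C\chi(|\hat\Theta|+\Xi),\\
\text{diffusion:}\quad&|\hat\sigma-\sigma_X\hat X-\sigma_y\hat y-\chi\delta\sigma|\le C\rho^2+C\chi\rho,\\
\text{jump and terminal:}\quad&|\hat f-f_X\hat X_--f_y\hat y_-|+|\hat\phi-\phi_X\hat X_T|\le C\rho^2.
\end{align*}
By \eqref{leb} and \eqref{est1},
\[
\Big\|\int_0^T\chi(|\hat\Theta|+\Xi)dt\Big\|_{L^2}\le\sqrt\epsilon\,\big\|\chi(|\hat\Theta|+\Xi)\big\|_{\HH^2}=O(\epsilon).
\]
The other terms contribute $O(\epsilon)$ to $\mathcal D_2$, by \eqref{est1} with $p=4$. Lemma \ref{Lp} now gives $\|\check\Theta\|_{\cM^2}=O(\epsilon)$. In particular $\|\hat X-X^1\|_{\cS^2}=O(\epsilon)$. Since $X^1_0=0$, we also get $\hat y_0=O(\epsilon)$.

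{\it The process $S$.} Let $\psi$ be any of $a,h,\ln\lambda$. Where $\chi=0$,
\[
|\hat\psi-\psi_\Theta\Theta^1|\le C|\check\Theta|+C|\Theta^1|(1\wedge|\Theta^1|).
\]
For $\ln\lambda$ this also holds where $\chi=1$. The $\HH^2$ norm of the last term is at most
\[
C\|X^1\|_{\cS^4}\big\||\cK|(1\wedge|\Theta^1|)\big\|_{\HH^4}=o(\sqrt\epsilon),
\]
by dominated convergence. Where $\chi=1$,
\[
|\hat h-\delta h-h_\Theta\Theta^1|\le C(|\Theta^1|+|\check\Theta|),\qquad|\hat a-a_\Theta\Theta^1|\le C(1+|\Theta^1|).
\]
The constant in the last bound occurs in the drift, so it contributes $O(\epsilon)$. Doob's inequality and \eqref{est1} give $\|\hat S-S^1\|_{\cS^2}=o(\sqrt\epsilon)$. This proves the second part of \eqref{est2} for $p=2$. Interpolation with \eqref{est1} gives it for all $p$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BBST} C. Bayer, S. Ben Naamia, E. von Schwerin, R. Tempone, A Pontryagin maximum principle on the belief space for continuous-time optimal control with discrete observations, arXiv:2512.24916.

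\bibitem{Ben} A. Bensoussan, {\it Stochastic Control of Partially Observable Systems}, Cambridge University Press, 1992.

\bibitem{BJ} A. E. Bryson, D. E. Johansen, Linear filtering for time-varying systems using measurements containing colored noise, {\it IEEE Trans. Automat. Control} 10 (1965), 4--10.

\bibitem{CDHW} T. Chen, K. Du, Z. Huang, Z. Wu, A maximum principle for progressive optimal control of mean-field forward-backward stochastic system involving random jumps and impulse controls, arXiv:2305.17659.

\bibitem{CKX} D. Crisan, M. Kouritzin, J. Xiong, Nonlinear filtering with signal dependent observation noise, {\it Electron. J. Probab.} 14 (2009), 1863--1883.

\bibitem{Del} F. Delarue, On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case, {\it Stochastic Process. Appl.} 99 (2002), 209--286.

\bibitem{DT} F. Delbaen, S. Tang, Harmonic analysis of stochastic equations and backward stochastic differential equations, {\it Probab. Theory Related Fields} 146 (2010), 291--336.

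\bibitem{DM} C. Dellacherie, P.-A. Meyer, {\it Probabilities and Potential B}, North-Holland, 1982.

\bibitem{HK} R. Hermann, A. J. Krener, Nonlinear controllability and observability, {\it IEEE Trans. Automat. Control} 22 (1977), 728--740.

\bibitem{Hu} M. Hu, Stochastic global maximum principle for optimization with recursive utilities, {\it Probab. Uncertain. Quant. Risk} 2 (2017), Article 1.

\bibitem{HJXu} M. Hu, S. Ji, R. Xu, A global stochastic maximum principle for forward-backward stochastic control systems with quadratic generators, arXiv:2010.10680.

\bibitem{HJX} M. Hu, S. Ji, X. Xue, A global stochastic maximum principle for fully coupled forward-backward stochastic systems, {\it SIAM J. Control Optim.} 56 (2018), 4309--4335.

\bibitem{HLW} Y. Hu, F. Li, J. Wen, A global stochastic maximum principle for forward-backward stochastic control systems with quadratic convex generator and unbounded terminal condition, arXiv:2609.21451.

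\bibitem{JL} M. Joannides, F. LeGland, Nonlinear filtering with continuous time perfect observations and noninformative quadratic variation, {\it Proc. 36th IEEE Conference on Decision and Control}, 1997.

\bibitem{LS} J. Lin, J. Shi, Global maximum principle for partially observed risk-sensitive progressive optimal control of FBSDE with Poisson jumps, arXiv:2504.04649.

\bibitem{MMT} X. Ma, Q. Meng, S. Tang, New general maximum principles for optimal control of stochastic differential equations with random jumps: a random field approach, arXiv:2612.33013.

\bibitem{MY} L. Mou, J. Yong, A variational formula for stochastic controls and some applications, {\it Pure Appl. Math. Q.} 3 (2007), 539--567.

\bibitem{Peng} S. Peng, A general stochastic maximum principle for optimal control problems, {\it SIAM J. Control Optim.} 28 (1990), 966--979.

\bibitem{STW} Y. Song, S. Tang, Z. Wu, The maximum principle for progressive optimal stochastic control problems with random jumps, {\it SIAM J. Control Optim.} 58 (2020), 2171--2187.

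\bibitem{Tang} S. Tang, The maximum principle for partially observed optimal control of stochastic differential equations, {\it SIAM J. Control Optim.} 36 (1998), 1596--1617.

\bibitem{WSS} B. Wang, Y. Si, J. Shi, A general maximum principle for progressive optimal control of fully coupled forward-backward stochastic systems with jumps, arXiv:2407.04201.

\bibitem{WWX} G. Wang, Z. Wu, J. Xiong, Maximum principles for forward-backward stochastic control systems with correlated state and observation noises, {\it SIAM J. Control Optim.} 51 (2013), 491--524.

\bibitem{XY1} J. Xiong, Y. Yang, A stochastic maximum principle for partially observed jump-diffusion systems with state-dependent counting-process observations, arXiv:2606.10844.

\bibitem{XY2} J. Xiong, Y. Yang, Partially observed McKean--Vlasov control with vanishing observation intensities, arXiv:2610.29133.

\bibitem{ZS} Y. Zheng, J. Shi, The global maximum principle for progressive optimal control of partially observed forward-backward stochastic systems with random jumps, arXiv:2108.10483.

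\end{thebibliography}

\end{document}
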